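\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Does Curvature Help Variance Reduction? Near-Optimal Bounds for Decentralized Stochastic Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced stochastic quasi-Newton methods often beat first-order methods in experiments, but their guarantees under convexity and smoothness alone are weaker. We determine, up to logarithmic factors, how much curvature can help in minimizing a $\mu$-strongly convex average of $N$ smooth convex sample costs that need not be twice differentiable. Suppose first that the samples share an unknown curvature bound with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We give a quasi-Newton method that stores $\tilde O(k)$ vectors and uses $\tilde O(Nk+\sqrt{N\lambda_k/\mu})$ sample values and gradients in expectation. On a network of diameter $D$ with exact summation, it uses $\tilde O(D(k\sqrt N+\sqrt{\lambda_k/\mu}))$ rounds. For the best $k$, the first bound is optimal among randomized algorithms in high dimension, for every spectrum bounded below by $2\mu$. Suppose next that each sample has its own unknown curvature bound $\mu I+\Sigma_l$, with $\Sigma_l\succeq0$ and $\tr\Sigma_l\le\tau$. The dimension-free complexity is then $\tilde\Theta(N+\min\{\sqrt{N\tau/\mu},\,N(\tau/\mu)^{1/3}\})$. In this class no algorithm, even one that queries Hessians, beats accelerated variance reduction by more than logarithmic factors until $\tau/\mu$ exceeds $N^3$. The same threshold holds for every Schatten norm of finite order $p\ge1$.
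\end{abstract}

\begin{IEEEkeywords}
decentralized optimization, stochastic quasi-Newton methods, variance reduction, limited memory, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In decentralized learning, machines keep their own data and train one model by talking to their neighbors. We consider $n$ nodes on a fixed, undirected and connected graph of diameter $D$. Each node holds $m$ of the $N=nm$ sample costs $f_l:\R^d\to\R$, and the nodes seek
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\R^d}\ F(x)\triangleq\frac1N\sum_{l=1}^N f_l(x).
\end{equation}
A \emph{query} evaluates one sample cost and its gradient at one point. In one \emph{round}, every node exchanges a message with each neighbor.

Zhang, Liu, So and Ling \cite{part1,part2} combine variance reduction and gradient tracking with damped limited-memory DFP and BFGS matrices. In their experiments, these methods need far fewer passes over the data than first-order methods. Their analysis, however, uses only upper and lower bounds on the eigenvalues of the matrices, and gives a rate no better than that of the identity matrix. They point out this gap in \cite[Remark~1]{part1}. We ask when a speedup can be proved in their setting, where the sample costs are smooth and convex but need not have Hessians.

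A single smoothness constant cannot express such a speedup \cite{ws}, so we use a matrix. A differentiable function $f$ is \emph{$\Sigma$-smooth} if
\[
f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\tfrac12\|x'-x\|_\Sigma^2\qquad\text{for all }x,x'.
\]
\begin{assumption}\label{asm}
$F$ is $\mu$-strongly convex. Each $f_l$ is convex and $\Sigma$-smooth for one matrix $\Sigma$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. The algorithm knows $\mu$ but not $\Sigma$.
\end{assumption}
The cost functions of \cite{part1} satisfy this with $\Sigma=LI$. We write $\kappa=\lambda_1/\mu$, set $\lambda_k=0$ for $k>d$, and define
\begin{equation}\label{eq:Tnu}
\mathcal T_\nu=\min_{k\ge1}\Big\{k+\sqrt{\lambda_k/(\nu\mu)}\Big\},\qquad \nu\ge1 .
\end{equation}

We first review the centralized deterministic setting. On quadratics, conjugate gradients needs $\tilde O(\mathcal T_1)$ steps \cite{al}. Liu et al.\ \cite{liu} exploit decaying spectra for quadratics, for functions with Lipschitz Hessians, and for empirical risks. The quasi-Newton speedups of \cite{jm,mp} also assume Lipschitz Hessians. Obozov and Gasnikov \cite{og} find the exact complexity for a single function and $\Sigma=LI$ in every dimension.

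In the centralized stochastic setting, Katyusha \cite{katyusha} uses $\tilde O(N+\sqrt{N\kappa})$ queries. This is optimal for $\Sigma=LI$ in high dimension \cite{ws}, and Hessians do not help a structured class of methods \cite{as}. Stochastic L-BFGS converges linearly but with no proved gain \cite{moritz}. Faster incremental quasi-Newton and Newton methods rely on Lipschitz Hessians \cite{lisr,tk}. Without them, gains are known when each sample depends on a few known coordinates \cite{dong}, or when a sample can be read once and then reused for free \cite{jksw}.

In the decentralized setting, accelerated variance reduction \cite{llf} uses $\tilde O(m+\sqrt{m\kappa})$ queries per node and a number of rounds proportional to $\sqrt\kappa$. The latter is optimal for methods whose iterates stay in the span of local information \cite{scaman}.

Our results are as follows. The upper bounds use exact arithmetic and exact sums over a spanning tree. The lower bounds hold for all randomized algorithms, at constant accuracy and in sufficiently high dimension. Those for a prescribed spectrum require $\lambda_k\ge2\mu$ for all $k$.
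\begin{enumerate}
\item \emph{Shared curvature helps.} Under Assumption~\ref{asm}, a limited-memory quasi-Newton method uses $\tilde O(N\mathcal T_N)$ queries and $\tilde O(D\sqrt N\,\mathcal T_N)$ rounds (Theorem~\ref{thm:upper}). The number of queries is optimal (Theorem~\ref{thm:shared}). If $\lambda_k\le\max\{\lambda_1/k,2\mu\}$ and $\kappa\ge N$, these bounds are $\tilde O(N^{2/3}\kappa^{1/3})$ and $\tilde O(DN^{1/6}\kappa^{1/3})$. Both improve on $\sqrt{N\kappa}$ and $D\sqrt\kappa$ by the factor $(\kappa/N)^{1/6}$.
\item \emph{Individual curvature helps only past a threshold.} Let each sample have its own curvature bound $\mu I+\Sigma_l$, where $\Sigma_l\succeq0$ has Schatten $p$-norm at most $\tau$. We find the query complexity for every $1\le p<\infty$ (Theorem~\ref{thm:individual}). It falls polynomially below Katyusha's only when $\tau/\mu$ exceeds $N^3$. Below this threshold, the lower bound holds even if each $\Sigma_l$ is a rank-one matrix plus a multiple of the identity. Quadratic samples of that form can be identified with three queries each.
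\item \emph{Long messages do not help.} If the spectrum of $F$ itself is prescribed, the round complexity with black-box local costs is $\tilde\Theta(D\mathcal T_1)$ on every graph, for $\mathcal T_1$ above a constant. The lower bound allows messages of any length (Theorem~\ref{thm:rounds}).
\end{enumerate}

Several ingredients come from earlier work. Learning a preconditioner by changing a determinant at each failure goes back to Dunagan and Harvey \cite{dh}. Our outer iteration either descends or produces a cut with a margin, as in \cite{og}. It uses a regularized form of the inscribed ellipsoid method \cite{tke} and the relative error criterion of \cite{ms}. The inner iteration is a variant of Katyusha \cite{katyusha,svrg}. The lower bounds use a randomly rotated chain \cite{nesterov,ws} and a guard built from the norm, as in parallel optimization \cite{dg,bubeck}. Two ideas are specific to this paper. The first is an analysis of variance reduction in a metric that is tested only on the sampled costs and may be wrong for the others. The second is a guard so shallow that it hides a link of the chain at only a logarithmic cost in trace.

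\textbf{Notations.} We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$, and $\|A\|_p$ for the Schatten $p$-norm. For a number $t$, $t_+=\max\{t,0\}$, and $A_+$ applies this map to the eigenvalues of a symmetric matrix. Logarithms are natural, and $\log_+t=(\log t)_+$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $N$, the condition numbers and the inverse accuracy. We let $\kappa_F=L/\mu$, where $L\le\lambda_1$ is the Lipschitz constant of $\nabla F$. All methods start from the origin.

\section{Variance-Reduced Limited-Memory Quasi-Newton Method with Tested Curvature Pairs}\label{sec:method}

The method has two parameters: a memory size $M\in\{1,2,\ldots,\infty\}$, and a number $\nu\in[1,N]$ that trades queries against rounds. It also maintains an integer $T$, which it finds by doubling. We put $\rho=\nu\mu T^2$.

\subsection{Hessian Approximation with Bounded Eigenvalues}

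The Hessian approximation starts at $B=\rho I$. To \emph{test} sample $l$ on an ordered pair $(x,x')$, compute
\[
\hat y=\nabla f_l(x')-\nabla f_l(x),\qquad
\delta=f_l(x)-f_l(x')-\ip{\nabla f_l(x')}{x-x'}.
\]
The test passes if $\|\hat y\|_{B^{-1}}^2\le6\delta$. A failed test is followed by the update
\begin{equation}\label{eq:update}
B\leftarrow B+\frac{\hat y\hat y^T}{2\delta}.
\end{equation}
After $j$ updates, the Sherman--Morrison formula represents $B^{-1}$ by $j$ vectors, and a product with $B$ or $B^{-1}$ costs $O((j+1)d)$ operations. The next lemma bounds $j$ in terms of
\[
\Gamma(\rho)=\sum_{k=1}^d\log_+(\lambda_k/\rho).
\]

\begin{lemma}\label{lem:B}
Under Assumption~\ref{asm}, after $j$ updates we have $\rho I\preceq B\preceq(\rho+j\lambda_1)I$ and
\[
j\log4\le\log\det(B/\rho)\le2\Gamma(\rho).
\]
\end{lemma}
\begin{proof}
A convex $\Sigma$-smooth function satisfies $\|\hat y\|_{\Sigma^{-1}}^2\le2\delta$; this is \cite[Theorem~2.1.5]{nesterov} after a change of variables. So a failed test has $\delta>0$, and $u=\hat y/\sqrt{2\delta}$ satisfies $u^T\Sigma^{-1}u\le1$ and $u^TB^{-1}u>3$. The first inequality gives the eigenvalue bounds. The second shows that \eqref{eq:update} multiplies $\det B$ by more than $4$.

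Write $B=\rho I+UU^T$, where $U$ has $j$ columns, and let $\Sigma_\rho=\rho I+(\Sigma-\rho I)_+$. The diagonal entries of $U^T\Sigma_\rho^{-1}U$ are at most $1$. Hadamard's inequality gives
\[
\det B\le\det(\Sigma_\rho+UU^T)=\det\Sigma_\rho\cdot\det(I+U^T\Sigma_\rho^{-1}U)\le2^j\det\Sigma_\rho .
\]
Thus $j\log4\le\log\det(B/\rho)\le\Gamma(\rho)+j\log2$. This forces $j\log2\le\Gamma(\rho)$, and the claim follows.
\end{proof}

\subsection{Variance-Reduced Proximal Step}

Let $P=B/\nu$. For a center $y$, consider the subproblem
\[
\Phi(x)=F(x)+\tfrac12\|x-y\|_P^2,\qquad \Phi^*=\min\Phi .
\]
Algorithm~\ref{alg:epoch} improves a point $w$ for this subproblem. Its parameters are
\[
\theta=\frac1{6\lceil\sqrt\nu\rceil},\qquad K=\frac8\theta,\qquad b=\frac{13}\theta .
\]
We call one run an \emph{epoch}. It takes $O(\sqrt\nu)$ steps and $O(N)$ queries.

\begin{algorithm}[htbp]
\caption{One epoch from $w$ (it stops at the first failed test)}\label{alg:epoch}
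\begin{algorithmic}[1]
\State Set $p^0=r^0=0$ and compute $G=\nabla\Phi(w)$.
\For{$t=0,\ldots,K-1$}
\State Draw independent batches $S^t$ and $\tilde S^t$, each of $b$ i.i.d.\ uniform indices.
\State $s^t=(1-2\theta)p^t+\theta r^t$.
\State $v^t=G+Ps^t+\frac1b\sum_{l\in S^t}\big(\nabla f_l(w+s^t)-\nabla f_l(w)\big)$ and $e^t=-\theta^2P^{-1}v^t$.
\State $r^{t+1}=r^t+e^t/\theta$ and $p^{t+1}=(1-\theta)(s^t+e^t)$.
\State Test every $l\in S^t\cup\tilde S^t$ on $(w,w+s^t)$, and every $l\in\tilde S^t$ on $(w+s^t,w+s^t+e^t)$.
\EndFor
\State Set $\bar w=w+\frac1K\sum_{t=0}^{K-1}p^t$. Test all $N$ samples on $(w,\bar w)$ and output $\bar w$.
\end{algorithmic}
\end{algorithm}

The usual analysis of variance reduction needs every sample to be smooth in the metric that is used. Here an untested sample may be arbitrarily far from $B$-smooth. The following lemma needs no smoothness at all.

\begin{lemma}\label{lem:epoch}
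Let the $f_l$ be convex and differentiable, and let $B\succ0$. With probability at least $1/7$, either a test in Algorithm~\ref{alg:epoch} fails or
\[
\Phi(\bar w)-\Phi^*\le\tfrac{12}{13}\big(\Phi(w)-\Phi^*\big).
\]
\end{lemma}
\begin{proof}
Change variables so that $P=I$. A test then reads $\|\hat y\|^2\le6\nu\delta$. We compare the run with a virtual run on clipped sample costs.

\emph{Step 1: clipping.} Let $h_l(s)=f_l(w+s)-f_l(w)-\ip{\nabla f_l(w)}{s}$, and define
\[
\mathcal A_l=\big\{(g,c):\ \ip gs-c\le h_l(s)\text{ for all }s,\ \ \|g\|^2\le6\nu c\big\},\qquad
\tilde h_l(s)=\max_{(g,c)\in\mathcal A_l}\{\ip gs-c\}.
\]
The set $\mathcal A_l$ is closed and contains $(0,0)$, and its second constraint ensures that the maximum is attained. The function $\tilde h_l$ is convex, and $0\le\tilde h_l(s)\le\min\{h_l(s),\frac{3\nu}2\|s\|^2\}$.

If $l$ passes the test on $(w,w+s)$, then its pair $(\hat y,\delta)$ lies in $\mathcal A_l$ and $\ip{\hat y}s-\delta=h_l(s)$. In that case $\tilde h_l(s)=h_l(s)$, and we let $(g_l(s),c_l(s))=(\hat y,\delta)$. Otherwise we let $(g_l(s),c_l(s))$ be any fixed maximizer. Put
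\[
\psi_l(s)=\ip Gs+\tfrac12\|s\|^2+\tilde h_l(s),\qquad
q_l(s)=G+s+g_l(s),\qquad
\beta_l(s)=c_l(s)+\tfrac12\|s\|^2 .
\]
Then $\psi_l(0)=0$ and $q_l(s)\in\partial\psi_l(s)$. Moreover,
\begin{equation}\label{eq:props}
\psi_l(s)=\ip{q_l(s)}s-\beta_l(s),\qquad
\|q_l(s)-G\|^2\le8\nu\beta_l(s),\qquad
\psi_l(s)\le\ip Gs+2\nu\|s\|^2,
\end{equation}
where the middle inequality follows from Cauchy--Schwarz and $6\nu+2\le8\nu$.

Let $\Psi$, $\bar q$ and $\bar\beta$ be the averages of $\psi_l$, $q_l$ and $\beta_l$ over $l$. The function $\Psi$ is $1$-strongly convex. Let $u$ be its minimizer and $\eta=-\Psi(u)$. Since $\Psi(s)\le\Phi(w+s)-\Phi(w)$ and $\Psi(0)=0$,
\begin{equation}\label{eq:eta}
\eta\ge\Phi(w)-\Phi^*,\qquad \tfrac12\|u\|^2\le\eta .
\end{equation}
If $\eta=0$, then $G=0$ and $\bar w=w$ is optimal, so we assume $\eta>0$.

The virtual run uses the same batches, sets $v^t=\frac1b\sum_{l\in S^t}q_l(s^t)$, and never stops. It agrees with the real run until a test fails. In the virtual run, call $l$ \emph{good} at step $t$ if it would pass both tests of that step. Call the step \emph{crowded} if more than $\theta N$ indices are not good.

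\emph{Step 2: a step that is not crowded.} We omit $t$, mark $t+1$ by a plus sign, and evaluate $q_l$ and $\beta_l$ at $s$. If $l$ is good, its second test gives
\[
h_l(s+e)-h_l(s)-\ip{g_l(s)}e=\ip{\hat y}e-\delta\le\tfrac{3\nu}2\|e\|^2 .
\]
Together with convexity and $\psi_l(0)=0$, this yields
\[
\frac{\psi_l(p^+)}{1-\theta}\le\psi_l(s+e)\le\psi_l(s)+\ip{q_l}e+2\nu\|e\|^2 .
\]
For an arbitrary $l$, write $p^+=(1-\theta)s+\theta\cdot\frac{1-\theta}\theta e$. Convexity, \eqref{eq:props} and Young's inequality give
\[
\frac{\psi_l(p^+)}{1-\theta}\le\psi_l(s)+\ip Ge+\frac{2\nu}\theta\|e\|^2
\le\psi_l(s)+\ip{q_l}e+\frac\theta2\beta_l+\frac{6\nu}\theta\|e\|^2 .
\]
Let $a=1/(1-\theta)$. We average these bounds, using the second one for at most $\theta N$ indices. Since $e=-\theta^2v$ and $8\nu\theta^2\le1/4$,
\begin{equation}\label{eq:s1}
a\Psi(p^+)\le\Psi(s)-\theta^2\ip{\bar q}v+\tfrac{\theta^2}4\|v\|^2+\tfrac\theta2\bar\beta .
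\end{equation}
Next, add the subgradient inequalities from $s$ to $p$ and to $u$, and the identity in \eqref{eq:props}, with weights $1-2\theta$, $\theta$ and $\theta$. This gives
\begin{equation}\label{eq:s2}
\Psi(s)\le(1-2\theta)\Psi(p)-\theta\eta+\theta\ip{\bar q}{r-u}-\theta\bar\beta .
\end{equation}
Let $\xi=v-\bar q$. We have $r^+=r-\theta v$ and $\frac34\|v\|^2-\ip{\bar q}v=\ip\xi v-\frac14\|v\|^2\le\|\xi\|^2$. Hence \eqref{eq:s1} and \eqref{eq:s2} imply
\begin{equation}\label{eq:s3}
a\Psi(p^+)+\tfrac12\|r^+-u\|^2\le(1-2\theta)\Psi(p)-\theta\eta+\tfrac12\|r-u\|^2+W-R,
\end{equation}
where $W=\theta^2\|\xi\|^2-\theta\ip\xi{r-u}$ and $R=\theta\bar\beta/2\ge0$.

Two facts about $W$ hold whether or not the step is crowded. First, $\frac12\|r-u\|^2+W\ge0$. Second, conditionally on the earlier steps, \eqref{eq:props} gives $\E W\le8\nu\theta^2\bar\beta/b\le R/26$.

\emph{Step 3: a supermartingale.} Let $a'=a-(1-2\theta)$, so that $24\le Ka'\le25.6$. Define
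\[
V_t=\tfrac12\|r^t-u\|^2+a\big(\Psi(p^t)+\eta\big)+a'\sum_{i<t}\big(\Psi(p^i)+\eta\big)+(K-t)(a'-\theta)\eta+\eta .
\]
Every term is nonnegative. By \eqref{eq:s3}, $V_{t+1}\le V_t+W-R$ at a step that is not crowded. Set $\bar V=(Ka'-1)\eta$. Then $V_t\ge\eta\ge\bar V/26$. By \eqref{eq:eta} and $a\le1.2$, we also have $V_0\le(Ka'-4.8)\eta\le0.85\,\bar V$.

Let $X_t$ equal $V_t$ until a crowded step occurs or $V_t$ reaches $\bar V$. Freeze it at $0$ in the first case and at $\bar V$ in the second, giving priority to the first. While $X_t$ is not frozen, $Y=V_t+W$ is nonnegative and
\[
X_{t+1}\le\min\{(Y-R)_+,\bar V\}\le\frac{\bar V\,Y}{\bar V+R}.
\]
Since $\E Y\le V_t+R/26\le V_t(1+R/\bar V)$, the process $X_t$ is a nonnegative supermartingale. So with probability at least $0.15$, either some step is crowded or $V_K<\bar V$.

The batch $\tilde S^t$ is independent of the virtual iterates. At the first crowded step, it therefore contains only good indices with probability at most $(1-\theta)^b\le e^{-13}$. Outside this event, a crowded step implies that a test of the real run fails.

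If $V_K<\bar V$, then $\frac1K\sum_{t<K}\Psi(p^t)\le-2\eta/(Ka')\le-\eta/13$. If in addition no test fails, then the two runs agree, and the last test gives $\Phi(\bar w)-\Phi(w)=\Psi(\bar w-w)\le-\eta/13$. The claim follows from \eqref{eq:eta} and $0.15-e^{-13}>1/7$.
\end{proof}

The procedure $\textsc{Prox}(y)$ starts from $w=y$ and runs epochs, replacing $w$ by $\bar w$ whenever this lowers $\Phi$. It reports failure as soon as a test fails. It returns $w$ and $g=\nabla F(w)$ as soon as
\begin{equation}\label{eq:stop}
\ip g{y-w}\ge\tfrac12\|g\|_{P^{-1}}^2 .
\end{equation}

\begin{lemma}\label{lem:prox}
Under Assumption~\ref{asm}, $\textsc{Prox}(y)$ ends after $O(\log(2\kappa_F))$ epochs in expectation.
\end{lemma}
\begin{proof}
Expanding the square shows that \eqref{eq:stop} is equivalent to $\|\nabla\Phi(w)\|_{P^{-1}}\le\|w-y\|_P$. Since $P\succeq\mu I$, the function $\Phi$ is $1$-strongly convex and $\bar\kappa$-smooth in the norm $\|\cdot\|_P$, with $\bar\kappa=1+\kappa_F$. Let $R_0$ be the distance in this norm from $y$ to the minimizer of $\Phi$.

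Initially $\Phi(w)-\Phi^*\le\bar\kappa R_0^2/2$. Once this gap is at most $R_0^2/(8\bar\kappa^2)$, the point $w$ is within $R_0/(2\bar\kappa)$ of the minimizer. Then $\|\nabla\Phi(w)\|_{P^{-1}}\le R_0/2\le\|w-y\|_P$. By Lemma~\ref{lem:epoch}, this or a failed test occurs after at most $7\lceil13\log(4\bar\kappa^3)\rceil$ epochs in expectation.
\end{proof}

\subsection{Localization by Cuts}

The DFP update in \cite{part2} is motivated by minimizing a Gaussian entropy under a secant equation. We minimize a function of the same kind under inequalities. Given a center $c$, a radius $\sigma>0$ and a list of \emph{cuts} $(g_j,z_j)$ with $g_j\ne0$, solve
\begin{equation}\label{eq:loc}
\begin{aligned}
\min_{z,\ C\succ0}\quad&\mathcal E(z,C)=\frac{\|z-c\|^2}{\sigma^2}+\tr C-\log\det C-d\\
\text{s.t.}\quad&\ip{g_j}{z_j-z}\ge\sigma\|g_j\|_C\quad\text{for all }j.
\end{aligned}
\end{equation}
In the variables $(z,C^{1/2})$, the feasible set is convex and the objective is strictly convex with compact sublevel sets. So a feasible problem has a unique minimizer. With no cuts, the minimizer is $(c,I)$ and the value is $0$. By symmetry, $z-c$ lies in the span of the $g_j$, and $C$ is the identity on its orthogonal complement. Thus $j$ cuts give a convex program in $O(j^2)$ variables, whatever the dimension. We assume that it is solved exactly.

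\begin{lemma}\label{lem:loc}
Let $(z,C)$ solve \eqref{eq:loc} with value $\mathcal E_0$.
\begin{enumerate}
\item Every feasible $(z',C')$ satisfies $\mathcal E(z',C')\ge\mathcal E_0+\|z'-z\|^2/\sigma^2$.
\item After a cut $(g,z)$ with $g\ne0$ is added, the problem is feasible and its value exceeds $\mathcal E_0+1/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from the optimality condition, because $\mathcal E-\|z\|^2/\sigma^2$ is convex in $(z,C^{1/2})$.

For the second claim, the pair $(z-\sigma Cg/(2\|g\|_C),\,C/4)$ is feasible by Cauchy--Schwarz. Let $(z',C')$ be the new minimizer. Let $A$ be the matrix geometric mean of $C$ and $C'$. Diagonalizing $C$ and $C'$ by one congruence shows that
\[
A\preceq\tfrac12(C+C'),\qquad \det A=\sqrt{\det C\det C'},\qquad v^TAv\le\|v\|_C\|v\|_{C'}\ \text{ for all }v.
\]
Define
\[
\bar z=\frac{z+z'}2,\qquad h=\frac{z-z'}{2\sigma},\qquad \bar C=\frac1{16}(C+C')+\frac78A+\frac34hh^T .
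\]
For an old cut, let $s=\ip{g_j}{z_j-z}/\sigma$ and $s'=\ip{g_j}{z_j-z'}/\sigma$. Then
\[
\|g_j\|_{\bar C}^2\le\tfrac1{16}(s^2+s'^2)+\tfrac78ss'+\tfrac3{16}(s-s')^2=\tfrac14(s+s')^2 ,
\]
so $(\bar z,\bar C)$ is feasible for the old problem. The new cut gives $\ip gh\ge\|g\|_{C'}/2$. Hence
\[
g^T\bar Cg\ge\tfrac78g^TAg+\tfrac1{16}\big(\|g\|_C^2+4\|g\|_{C'}^2\big)\ge\tfrac98g^TAg .
\]
Since $\bar C\succeq A$, this implies $\det\bar C\ge\frac98\det A$. Finally, $\tr\bar C\le\frac12\tr(C+C')+\|h\|^2$, and $\|\bar z-c\|^2+\sigma^2\|h\|^2$ is the average of $\|z-c\|^2$ and $\|z'-c\|^2$. Therefore
\[
\mathcal E_0\le\mathcal E(\bar z,\bar C)\le\tfrac12\big(\mathcal E_0+\mathcal E(z',C')\big)-\log\tfrac98 ,
\]
and $2\log(9/8)>1/5$.
\end{proof}

\subsection{Query and Communication Complexity}

Algorithm~\ref{alg:main} combines these parts. It works in stages, and each stage halves an upper bound $\Delta$ on $F(x)-F(x^*)$.

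\begin{algorithm}[htbp]
\caption{Variance-reduced limited-memory quasi-Newton method}\label{alg:main}
\begin{algorithmic}[1]
\Require $\mu$; $\nu$; $M$; number of stages $S$.
\State Set $x=0$, $\Delta=\|\nabla F(0)\|^2/(2\mu)$, $T=1$ and $B=\rho I$. If $\Delta=0$, output $x$.
\For{each of the $S$ stages}
\State Set $M'=\min\{M,T\}$, $\sigma^2=\Delta/(2\mu T)$ and $c=z=x$. Empty the list of cuts.\label{line:start}
\While{the stage has made fewer than $52T$ descents and cuts in total}
\State Call $\textsc{Prox}(y)$ at $y=x+(z-x)/T$. If it returns $g=0$, output $w$.
\If{it reports failure}
\State Update $B$ by \eqref{eq:update}.
\State If $\log\det(B/\rho)>M'$, double $T$, reset $B=\rho I$ and go to line~\ref{line:start}.
\ElsIf{$F(w)\le F(x)-\Delta/(4T)$}
\State \emph{Descent:} set $x=w$.
\Else
\State \emph{Cut:} add $(g,z)$ to the list and recompute $z$ from \eqref{eq:loc}.
\State If the list has $10M'$ cuts, set $c=z$ and empty it.
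\EndIf
\EndWhile
\State Halve $\Delta$.
\EndFor
\State Output $x$.
\end{algorithmic}
\end{algorithm}

On the network, all nodes share a random seed and keep identical copies of the state. Each node evaluates and tests only its own samples. A step of an epoch needs a constant number of sums, and the broadcast of at most one failed pair. On a breadth-first spanning tree, this takes $O(D)$ rounds with messages of $O(d)$ numbers. Each node stores $O(M)$ vectors and the data of \eqref{eq:loc}. No table of sample gradients is needed.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $T_M$ be the least integer $T\ge1$ with $2\Gamma(\nu\mu T^2)\le\min\{M,T\}$. The output of Algorithm~\ref{alg:main} satisfies $\|x-x^*\|^2\le2^{-S}\kappa_F^2\|x^*\|^2$. The expected number of queries is $O(NST_M\log(2\kappa_F))$, and the expected number of rounds is $O(D\sqrt\nu\,ST_M\log(2\kappa_F))$.

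In particular, for every $k\ge1$ with $M\ge2(k-1)\log\kappa$, the accuracy $\|x-x^*\|^2\le\epsilon\|x^*\|^2$ is reached with an expected number of
\[
\tilde O\Big(Nk+N\sqrt{\lambda_k/(\nu\mu)}\Big)\ \text{queries}\qquad\text{and}\qquad
\tilde O\Big(Dk\sqrt\nu+D\sqrt{\lambda_k/\mu}\Big)\ \text{rounds}.
\]
\end{theorem}
\begin{proof}
Write $F^*=F(x^*)$. Strong convexity gives $F(0)-F^*\le\Delta$ at the start. We first show that a completed stage that starts with $F(x)-F^*\le\Delta$ ends with $F(x)-F^*\le\Delta/2$.

Suppose not. Since $F(x)$ never increases, $F(x)-F^*>\Delta/2$ throughout the stage. There are then fewer than $2T$ descents, and so more than $50T$ cuts.

Consider one cut. The point $x'=x+(x^*-x)/T$ satisfies $x'-y=(x^*-z)/T$. Convexity and \eqref{eq:stop} give
\[
F(x)-\frac{F(x)-F^*}T\ge F(x')\ge F(w)+\frac{\ip g{x^*-z}}T+\frac12\|g\|_{P^{-1}}^2 .
\]
The iteration is not a descent, so $F(w)>F(x)-\Delta/(4T)$. Hence
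\begin{equation}\label{eq:margin}
\ip g{z-x^*}\ge\frac\Delta4+\frac T2\|g\|_{P^{-1}}^2\ge\sqrt{T\Delta/2}\;\|g\|_{P^{-1}}=\sigma\|g\|_{\rho B^{-1}} .
\end{equation}
The matrix $B$ only grows during the stage. Thus $(x^*,\rho B^{-1})$, with the current $B$, satisfies all cuts made so far. Since $\rho B^{-1}\preceq I$ and $\log\det(B/\rho)\le M'$,
\[
\mathcal E(x^*,\rho B^{-1})\le\|x^*-c\|^2/\sigma^2+M'.
\]
When the list is full, the value of \eqref{eq:loc} is at least $2M'$ by Lemma~\ref{lem:loc}. The first part of that lemma then gives
\[
\|x^*-z\|^2/\sigma^2\le\|x^*-c\|^2/\sigma^2-M'.
\]
At the start of the stage, $\|x^*-c\|^2/\sigma^2\le(2\Delta/\mu)/\sigma^2=4T$. So the list fills at most $4T/M'$ times. But $50T$ cuts fill it $\lfloor5T/M'\rfloor>4T/M'$ times, because $M'\le T$. This is a contradiction.

The initial $\Delta$ is at most $L^2\|x^*\|^2/(2\mu)$. The error bound now follows from strong convexity.

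Next we count the work. By Lemma~\ref{lem:B}, $T$ is never doubled once $T\ge T_M$, so $T<2T_M$. For each value of $T$, there are at most $M'+1\le2T$ failed tests and at most one abandoned stage. Hence \textsc{Prox} is called $O(ST_M)$ times, and Lemma~\ref{lem:prox} gives the two bounds.

Finally, if $\nu\mu T^2\ge\lambda_k$, then $\Gamma(\nu\mu T^2)\le(k-1)\log\kappa$. So $T_M\le1+2(k-1)\log\kappa+\sqrt{\lambda_k/(\nu\mu)}$. Taking $S=\lceil\log_2(\kappa_F^2/\epsilon)\rceil$ completes the proof.
\end{proof}

\begin{remark}
We make three comments on Theorem~\ref{thm:upper}.
\begin{enumerate}
\item With $\nu=\min\{N,\kappa\}$ and $k=1$, it gives the first-order bounds $\tilde O(N+\sqrt{N\kappa})$ and $\tilde O(D\sqrt\kappa)$ for every memory size. With $\nu=N$ and enough memory, it gives $\tilde O(N\mathcal T_N)$ queries and $\tilde O(D\sqrt N\,\mathcal T_N)$ rounds. In expectation, the queries are spread evenly over the nodes.
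\item The experiments in \cite{part2} show that more memory helps at first and then brings little. Our guarantee behaves in the same way. If $\lambda_k=\lambda_1/k$ and $\kappa\ge N$, then memory $\tilde O(k)$ reduces the query bound by a factor $\sqrt k$, up to $k=(\kappa/N)^{1/3}$.
\item We may also treat $F$ as a single sample, with $N=\nu=1$. Then $\Sigma$ only has to bound the curvature of $F$, and the method takes $\tilde O(D\mathcal T_1)$ rounds.
\end{enumerate}
\end{remark}

\section{Lower Bounds via Masked Curvature}\label{sec:lower}

A quasi-Newton method could hope to learn the few stiff directions of each sample by probing it at random points. In this section we show that a non-quadratic sample can hide such a direction almost for free.

We allow any \emph{local oracle}: the answer to a query $(l,x)$ may be any function of the restriction of $f_l$ to an arbitrarily small neighborhood of $x$. This includes all derivatives that exist at $x$. Query points are unrestricted. A randomized algorithm \emph{solves} a class of problems if, on each of them, it outputs $\hat x$ with $\|\hat x-x^*\|^2\le\|x^*\|^2/40$ with probability at least $2/3$.

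\subsection{The Masked Chain}

Fix an even integer $J\ge2$ and a number $Q\ge0$. Define
\begin{equation}\label{eq:params}
\Lambda=\log\big(16J(Q+1)\big),\qquad d\ge2304J^3\Lambda,\qquad
\omega=\sqrt{64\Lambda/d}\le\frac1{6J^{3/2}},\qquad \zeta=\frac1{2J}.
\end{equation}
For $s\in\R$ and $v\in\R^d$, let
\begin{equation}\label{eq:h}
h(s,v)=\min_{t\ge0}\ \tfrac12\Big[(t-\zeta)_+^2+(|s|-t)_+^2+(\|v\|-t)_+^2\Big].
\end{equation}
This is the Moreau envelope of the convex function $\frac12(\max\{|s|,\|v\|\}-\zeta)_+^2$. It is therefore convex and $I$-smooth.

Let $a_0,\ldots,a_J$ be a uniformly random orthonormal frame in $\R^d$, and let $b_j=a_{j-1}-a_j$. Then $\sum_jb_jb_j^T\preceq4I$. The \emph{links} and the \emph{dummy} are
\[
\phi_j(x)=h(\ip{b_j}x,\omega x)\quad(1\le j\le J),\qquad \phi_\varnothing(x)=h(0,\omega x).
\]
A link is convex and $(b_jb_j^T+\omega^2I)$-smooth, and the dummy is convex and $\omega^2I$-smooth. The mask $\omega^2I$ has trace $64\Lambda$ in every dimension.

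Define $\xi_J=1$ and $\xi_{j-1}=\xi_j+\zeta+\frac1{4J^2}\sum_{i\ge j}\xi_i$. While the $\xi_i$ are at most $2$, each increment is at most $1/J$. So $1\le\xi_j\le2$ for all $j$. Let $f_\circ(x)=\frac\mu2\|x\|^2-\mu(\sum_i\xi_i)\ip{a_0}x$. Our hard instances have the objective
\begin{equation}\label{eq:hard}
F=f_\circ+8\mu J^2\sum_{j=1}^J\phi_j+\alpha\phi_\varnothing,\qquad \alpha\ge0 .
\end{equation}
We call a point $x$ \emph{blind} to $a_i$ if $|\ip{a_i}x|\le\omega\|x\|/4$.

\begin{lemma}\label{lem:mask}
The masked chain has the following properties.
\begin{enumerate}
\item If $x$ is blind to $a_{j-1}$ and $a_j$, then $\phi_j=\phi_\varnothing$ near $x$.
\item If $x$ is blind to every $a_i$ with $i>J/2$, then $\|x-x^*\|^2\ge\|x^*\|^2/32$, where $x^*$ minimizes \eqref{eq:hard}.
\item If $x$ is a function of $a_0,\ldots,a_j$, then conditionally on these vectors, $x$ is blind to all later $a_i$ except with probability at most $1/(8(Q+1))$.
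\end{enumerate}
\end{lemma}
\begin{proof}
The first and third terms in \eqref{eq:h} are jointly minimized at $t=(\|v\|+\zeta)/2$. This and the symmetric statement give
\begin{equation}\label{eq:cases}
h(s,v)=\begin{cases}\frac14(\|v\|-\zeta)_+^2,&\text{if }|s|\le(\|v\|+\zeta)/2,\\[2pt]
\frac14(|s|-\zeta)_+^2,&\text{if }\|v\|\le(|s|+\zeta)/2.\end{cases}
\end{equation}
In the first claim, $|\ip{b_j}x|\le\omega\|x\|/2$. So the first case of \eqref{eq:cases} holds with strict inequality, and the claim follows.

Let $x^\circ=\sum_i\xi_ia_i$. Then $\|x^\circ\|^2\le4(J+1)<9J$, so $\omega\|x^\circ\|<\zeta<\ip{b_j}{x^\circ}$. By \eqref{eq:cases}, near $x^\circ$ we have $\phi_\varnothing=0$ and $\phi_j(x)=\frac14(\ip{b_j}x-\zeta)^2$. The recursion for $\xi_j$ now gives
\[
\nabla F(x^\circ)=\mu x^\circ-\mu\Big(\sum_i\xi_i\Big)a_0+\mu\sum_{j=1}^J\Big(\sum_{i\ge j}\xi_i\Big)b_j=0 .
\]
Thus $x^*=x^\circ$. The second claim is clear if $\|x\|>2\|x^*\|$. Otherwise $|\ip{a_i}x|\le\zeta/2\le1/4$ for $i>J/2$, and $\|x-x^*\|^2\ge\frac J2\cdot\frac9{16}\ge\|x^*\|^2/32$.

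For the third claim, each later $a_i$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector $a\in\R^{d'}$ satisfies $\Pr(|\ip ax|>t\|x\|)\le2e^{-d't^2/2}$ \cite[Lemma~2.2]{ball}. With $t=\omega/4$, this is at most $2e^{-\Lambda}$. A union bound over at most $J$ vectors completes the proof.
\end{proof}

We now distribute the links among the samples. Split $1,\ldots,J$ into consecutive blocks of size $\lceil N/2\rceil$, the last one possibly shorter. The number of blocks is $\ell\le\lceil2J/N\rceil$. Independently for each block, assign its links to distinct samples uniformly at random, and give a dummy to every other sample. Let
\begin{equation}\label{eq:samples}
f_l=f_\circ+8N\mu J^2\cdot(\text{sum of the $\ell$ links and dummies given to }l).
\end{equation}
The average has the form \eqref{eq:hard}. Sample $l$ is $(\mu I+\Sigma_l)$-smooth, where
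\begin{equation}\label{eq:Sigmal}
\Sigma_l=8N\mu J^2\Big(\sum_{j\text{ given to }l}b_jb_j^T+\ell\omega^2I\Big).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $Q=NJ/64$ in \eqref{eq:params}. No algorithm that makes at most $Q$ queries solves the family \eqref{eq:samples}.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, and let $l_j$ be the sample that holds link $j$. We define an ideal run with a state $j$, initially $0$. On a query $(l,x)$, the state first increases by one if $j<J$ and $l=l_{j+1}$. The query is then answered after replacing every link beyond the new state by a dummy.

Condition on the assignment. Whether a given query is issued in state $j$, and its point if it is, depend only on $a_0,\ldots,a_j$. The same holds for the output. By Lemma~\ref{lem:mask} and a union bound, with probability at least $7/8$ all these points are blind to the vectors beyond the state in which they are issued.

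For a query issued in state $j$, the replaced links of the queried sample have indices at least $j+2$. They involve only vectors $a_i$ with $i>j$. So on the above event, Lemma~\ref{lem:mask} shows that the real and ideal runs agree.

Now condition on the frame and on $l_1,\ldots,l_j$. This determines the ideal run until it leaves state $j$, apart from the time at which it leaves. The index $l_{j+1}$ is uniform on at least $N/2$ values. So the probability that state $j$ is entered and then left within $N/16$ queries is at most $1/8$. Call such a stay short.

To reach state $J/2$ within $NJ/64$ queries, at least $J/4$ of the first $J/2$ stays must be short. By Markov's inequality, this has probability at most $1/4$. Hence, with probability at least $5/8$, the real output is blind to every $a_i$ with $i>J/2$. It is then inaccurate by Lemma~\ref{lem:mask}. Averaging over the random bits gives an instance on which the algorithm fails with probability at least $5/8$.
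\end{proof}

We also use the following simple bound. Let $f_l(x)=\frac\mu2\|x\|^2$ for all $l$, and add $\pm N\mu x_1$, with a random sign, to one random sample. Then $x^*$ is the first unit vector or its negative. With $N/8$ queries, an algorithm finds the special sample with probability at most $1/8$, so it succeeds with probability at most $9/16<2/3$. These instances belong to both classes below. Hence both classes need $\Omega(N)$ queries.

\subsection{Optimal Query Complexity}

Our first theorem shows that the query bound of Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:shared}
Fix $N$ and a sequence $\lambda_1\ge\lambda_2\ge\cdots\ge2\mu$. Consider the problems that satisfy Assumption~\ref{asm} for some $\Sigma$ whose $k$-th eigenvalue is at most $\lambda_k$ for all $k$. In every sufficiently large dimension, solving this class takes $\Omega(N\mathcal T_N)$ queries to a local oracle. Its query complexity is therefore $\tilde\Theta(N\mathcal T_N)$.
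\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $\nu=N$, after stopping the method at three times its expected cost.

For the lower bound, we may assume $\mathcal T_N\ge14$. Let $J=2\lfloor\mathcal T_N/14\rfloor$. Taking $k=J$ in \eqref{eq:Tnu} gives $\lambda_J\ge36N\mu J^2$. Let $d$ be so large that \eqref{eq:params} holds and $8NJ^2\ell\omega^2\le1$. By \eqref{eq:Sigmal}, all samples in \eqref{eq:samples} are $\Sigma$-smooth for
\[
\Sigma=2\mu I+8N\mu J^2\sum_jb_jb_j^T .
\]
This matrix has $J$ eigenvalues that are at most $34N\mu J^2$, and the others equal $2\mu$. So the instances belong to the class, and Lemma~\ref{lem:chain} applies.
\end{proof}

In learning problems, the samples often have their stiff directions in different places. For $1\le p<\infty$ and $\tau\ge\mu$, let $\mathcal I_p$ be the following class, in arbitrary dimension. The function $F$ is $\mu$-strongly convex, and each $f_l$ is convex and $(\mu I+\Sigma_l)$-smooth for an unknown $\Sigma_l\succeq0$ with $\|\Sigma_l\|_p\le\tau$. The logistic regression problems with normalized samples in \cite{part2} lie in $\mathcal I_1$, with $\tau=1/4$. Put $\kappa_\tau=\tau/\mu$ and
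\[
\mathcal P=\begin{cases}\sqrt{\kappa_\tau/N},&\text{if }\kappa_\tau\le N^3,\\[2pt]
N\,(\kappa_\tau/N^3)^{p/(2p+1)},&\text{if }\kappa_\tau\ge N^3.\end{cases}
\]

\begin{theorem}\label{thm:individual}
Algorithm~\ref{alg:main} with $\nu=N$ and $M=\infty$ solves $\mathcal I_p$ with $\tilde O(N+N\mathcal P)$ queries. Every algorithm that solves $\mathcal I_p$ with a local oracle needs
\[
\Omega\Big(N+\frac{N\mathcal P}{\sqrt{\log(2N\kappa_\tau)}}\Big)
\]
queries, already in dimension $O(1+\mathcal P^3)$. If $\kappa_\tau\le N^3$, the lower bound holds even when each $\Sigma_l$ is a matrix of rank at most one plus a multiple of the identity.
\end{theorem}
\begin{proof}
First we prove the upper bound. Fix an integer $T\ge2$ and let $\rho=N\mu T^2\ge2\mu$. Assumption~\ref{asm} holds with
\[
\Sigma=\rho I+\sum_l(\mu I+\Sigma_l-\rho I)_+ .
\]
For $X,Y\succeq0$, we have $\log\det(I+X+Y)\le\log\det(I+X)+\log\det(I+Y)$. Writing $\lambda_{l,k}$ for the eigenvalues of $\Sigma_l$, we get
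\[
\Gamma(\rho)=\log\det(\Sigma/\rho)\le\sum_{l,k}\log_+\frac{\mu+\lambda_{l,k}}\rho\le N\Big(\frac{2\tau}\rho\Big)^p .
\]
The last step holds because a nonzero term has $\lambda_{l,k}>\mu$, and $\log t\le t^p$ for $t\ge1$. Moreover, $\Gamma(\rho)=0$ if $\rho\ge2\tau$. Hence $2\Gamma(\rho)\le T$ whenever
\[
T\ge\sqrt{2\kappa_\tau/N}\qquad\text{or}\qquad T\ge2N(\kappa_\tau/N^3)^{p/(2p+1)} .
\]
The algorithm does not depend on the choice of $\Sigma$. So Theorem~\ref{thm:upper} applies with $T_M=O(1+\mathcal P)$ and $\kappa_F\le1+\kappa_\tau$.

Next we prove the lower bound. Let $\Lambda_0=\log(2N\kappa_\tau)$, and let $J$ be the largest even integer that is at most $c\mathcal P/\sqrt{\Lambda_0}$, for a small absolute constant $c>0$. If $J=0$, the bound $\Omega(N)$ suffices. Otherwise take $Q=NJ/64$ and the least $d$ allowed by \eqref{eq:params}. Since $\mathcal P\le\sqrt{\kappa_\tau}$, we have $\Lambda=O(\Lambda_0)$ and $d=O(\mathcal P^3)$.

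The sum of rank-one terms in \eqref{eq:Sigmal} has rank at most $\ell$ and spectral norm at most $4$. Since $\ell\le d$, we have $\ell d^{1/p}\le\ell^{1/p}d$. Therefore
\[
\|\Sigma_l\|_p\le8N\mu J^2\ell^{1/p}(4+64\Lambda)=O\big(\mu\Lambda_0\,NJ^2\max\{1,J/N\}^{1/p}\big).
\]
The definition of $\mathcal P$ is equivalent to $N\mathcal P^2\max\{1,\mathcal P/N\}^{1/p}=\kappa_\tau$. So the right-hand side is $O(c^2\tau)$, and the instances lie in $\mathcal I_p$ when $c$ is small. Lemma~\ref{lem:chain} gives the bound. If $\kappa_\tau\le N^3$, then $J\le N/2$ and $\ell=1$, which proves the last statement.
\end{proof}

\begin{remark}
We make three comments on Theorem~\ref{thm:individual}.
\begin{enumerate}
\item For $p=1$, the complexity is $\tilde\Theta(N+\min\{\sqrt{N\kappa_\tau},N\kappa_\tau^{1/3}\})$. The first term of the minimum is attained by variance reduction without curvature, and the second by a quasi-Newton method with full gradients. In the worst case, combining the two gains nothing. If the $\Sigma_l$ are all equal, Theorem~\ref{thm:upper} gives $\tilde O(N+N^{2/3}\kappa_\tau^{1/3})$, and the two gains do combine.
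\item The lower bound depends on non-quadratic samples. Let a quadratic sample have Hessian $A=\alpha I+bb^T$, with $d\ge3$. Three gradients give $As_1$ and $As_2$ for Gaussian vectors $s_1,s_2$. Almost surely, $\alpha$ is the only number $t$ for which $As_1-ts_1$ and $As_2-ts_2$ are linearly dependent, and then $bb^T$ is determined too. So $3N$ queries solve such a problem exactly.
\item The theorem concerns the class $\mathcal I_1$, not logistic regression itself. It shows that a proof of a speedup for $\kappa_\tau\le N^3$ must use more than convexity and the trace bound. Shared curvature is one property that suffices.
\end{enumerate}
\end{remark}

\subsection{Optimal Communication Complexity}

The mask also stops a node from learning its own stiff directions and sending them ahead. Let $F=\frac1n\sum_iF_i$, where node $i$ accesses its convex smooth cost $F_i$ through a local oracle.

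\begin{theorem}\label{thm:rounds}
Fix a connected graph of diameter $D\ge1$, an integer $q\ge1$, and a sequence $\lambda_1\ge\lambda_2\ge\cdots\ge2\mu$ with $\mathcal T_1\ge14$. Consider the problems in which $F$ is $\mu$-strongly convex and $\Sigma$-smooth for some $\Sigma$ whose $k$-th eigenvalue is at most $\lambda_k$ for all $k$. Let $d\ge c_0\mathcal T_1^3\log(q\mathcal T_1)$, where $c_0$ is an absolute constant. Every algorithm that solves this class with at most $q$ queries per node needs $\Omega(D\mathcal T_1)$ rounds, even if messages have unlimited length. Algorithm~\ref{alg:main}, applied to $F$ as a single sample, needs $\tilde O(D\mathcal T_1)$ rounds and queries each $F_i$ only $\tilde O(\mathcal T_1)$ times.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $N=\nu=1$.

For the lower bound, let $J=2\lfloor\mathcal T_1/14\rfloor$, so that $\lambda_J\ge36\mu J^2$. Take $Q=2q$ in \eqref{eq:params}. Give $f_\circ$ to every node. Choose two nodes at distance $D$. Add $8n\mu J^2\phi_j$ to the cost of the first for each odd $j$, and to the cost of the second for each even $j$. Then $F$ has the form \eqref{eq:hard} with $\alpha=0$. Since $8J^3\omega^2\le1$, it is $(2\mu I+8\mu J^2\sum_jb_jb_j^T)$-smooth, so it belongs to the class.

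Fix the random bits. In an ideal run, link $j$ is replaced by a dummy until $(j-1)D$ rounds have been completed. Suppose that the number of completed rounds lies in $[(j-1)D,jD)$. The state of the whole network then depends only on $a_0,\ldots,a_j$. The replaced links at the holder of link $j$ involve only vectors beyond $a_j$. Information about $a_j$ has not yet reached the other chosen node, so its state depends only on $a_0,\ldots,a_{j-1}$. Its replaced links involve only vectors beyond $a_{j-1}$.

An output made in fewer than $DJ/2$ rounds depends only on $a_0,\ldots,a_{J/2}$. Apply Lemma~\ref{lem:mask} to this output and to the at most $2q$ queries of the two chosen nodes. With probability at least $7/8$, the real and ideal runs agree and the output is inaccurate.
\end{proof}

\section{Conclusions}

We have determined, up to logarithmic factors and in high dimension, the number of sample gradients needed under shared and under individual curvature bounds, without any regularity of the Hessians. Shared curvature with a decaying spectrum lets a limited-memory variance-reduced quasi-Newton method improve on the first-order bounds for queries and rounds at the same time. Individual curvature can be masked, and it gives no polynomial gain until the condition number exceeds $N^3$.

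Our method uses function values and exact network sums, and its constants are large. We have not tested it numerically, and our upper bounds do not apply to the DFP and BFGS iterations of \cite{part2}. We attain the optimal number of queries and the optimal number of rounds with different settings of the method, and we do not know whether one run can attain both. The complexity of the class $\mathcal I_1$ when the matrices $\Sigma_l$ are given to the algorithm is also left open.

\end{document}
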